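# A short convergence proof for a filter method with unified step computation, and a correction to its main theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the global convergence theorem for the filter line search method of Gould, Loh and Robinson. As stated in their preprint, the theorem is false: on a problem in one variable, the penalty parameter stays constant and the iterates converge to a feasible point that is not a KKT point. We give a short, self-contained proof of a corrected theorem. It assumes continuously differentiable problem functions, bounded iterates, bounded Hessian approximations, and uniformly positive definite predictor matrices.

Only one conclusion changes. When the penalty parameter is bounded, the KKT point becomes a feasible limit point along which the KKT residual tends to zero. This is a KKT point if the Mangasarian–Fromovitz constraint qualification holds there. If one test is added to the penalty update, the same proof gives the original statement in full, with no constraint qualification. The main simplification is a potential function that treats the filter and penalty modes together.

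## 1 Introduction

We are concerned with the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, with gradient $g$ and Jacobian $J$. We call $x$ a *KKT point* if, for some $y$, the residual

$$F_{\rm KKT}(x,y):=\begin{pmatrix}g(x)-J(x)^Ty\\ \min[c(x),y]\end{pmatrix} \tag{1.2}$$

vanishes. The constraint violation is $v(x):=\|[c(x)]^-\|_1$, where $[w]^-:=\max(-w,0)$. We call $x$ an *infeasible stationary point* if $v(x)>0$ and $s=0$ minimizes $\|[c(x)+J(x)s]^-\|_1$ on some box $\|s\|_\infty\le\delta$ with $\delta>0$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a feasible $x$ if some $d$ satisfies $[J(x)d]_i>0$ whenever $c_i(x)=0$. After scaling $d$, this is equivalent to $c(x)+J(x)d>0$.

Filter methods [5, 6, 12] accept a step if it improves either $f$ or $v$ relative to a list of earlier points, and they usually rely on a restoration phase when this fails. Gould, Loh and Robinson [8] replaced restoration by a mode that decreases an exact penalty function, whose weight is steered as in [4]. They later developed a nonmonotone variant [9]. Their main result, [8, Theorem 4.1], asserts that one of three outcomes occurs:

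- the method stops at a KKT point or an infeasible stationary point;
- the weight is eventually constant, and some limit point is a KKT point or an infeasible stationary point;
- the weight diverges, and some limit point is an infeasible stationary point or a feasible point at which the MFCQ fails.

The proof uses nineteen auxiliary results in Section 4 of [8] alone. It treats three asymptotic patterns of iterations separately and imports the analysis near MFCQ points from [4].

This paper makes two contributions. First, we show that **the assertion above is false for the algorithm as printed** (Section 4.3), so it cannot be proved unchanged. The second outcome overlooks the possibility that the subproblem multipliers diverge while the weight stays fixed.

Second, we give a much shorter argument, under the boundedness assumptions of [8], that covers two algorithms at once. For the printed algorithm it proves the first and third outcomes as stated, and the second with an approximate KKT condition in place of the KKT condition. For the algorithm with one extra test in the weight update, it proves the original assertion in full. The three patterns are replaced by one telescoping inequality, and the results from [4] by two short estimates on the multipliers. Beyond elementary analysis, we use only the optimality conditions of convex quadratic programs.

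Several ingredients are not ours.

- The separation argument for filter entries is classical [6], and the study of the last rejected trial step is standard for line search filters [12].
- The proof of [8, Lemma 4.16] already notes that a short b-step would be an o-step, and compares values of $f$ across a penalty phase. Our potential function grew out of that comparison.
- Comparing the predictor with the steering step for large weights follows [4] and [8, Lemma 4.18].
- The link between the MFCQ and bounded multipliers is due to Gauvin [7], and keeping the weight above the multipliers goes back to Han [10].
- Unbounded multipliers in SQP methods are discussed in [3], and approximate KKT conditions in [1, 2, 11].

We know of no earlier simplification or correction of the theorem. All our statements about [8] refer to the May 2013 preprint; we have not compared it with the journal version.

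Section 2 recalls the method, and Section 3 shows that it is well defined. Section 4 contains the convergence proof and the counterexample, and Section 5 concludes.

## 2 The filter sequential quadratic programming method

The method uses constants $\eta_v,\eta_\sigma,\eta_\phi,\beta,\gamma,\gamma_v,\gamma_f,\gamma_\phi,\xi\in(0,1)$ with $\eta_\sigma<\eta_v$, together with $\sigma_{\rm inc}>0$ and $0<\delta_{\min}\le\delta_{\max}$. In [8] the backtracking factor $\xi$ equals $\gamma$. A subscript $k$ on $f,g,c,J,v$ denotes evaluation at $x_k$, and $\|\cdot\|$ is the Euclidean norm.

The penalty function is $\phi(x;\sigma):=f(x)+\sigma v(x)$. Given a symmetric positive definite matrix $B_k$, the predicted decreases are

$$\begin{aligned}
\Delta\ell^v_k(s)&:=v_k-\|[c_k+J_ks]^-\|_1,\\
\Delta\ell^\phi_k(s;\sigma)&:=-g_k^Ts+\sigma\Delta\ell_k^v(s),\\
\Delta q^\phi_k(s;\sigma)&:=\Delta\ell^\phi_k(s;\sigma)-\tfrac12s^TB_ks .
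\end{aligned} \tag{2.1}$$

Each is concave in $s$ and vanishes at $s=0$.

### 2.1 The steering and predictor steps

The *steering step* $s_k^s$ maximizes $\Delta\ell_k^v$ over $\|s\|_\infty\le\delta_k$, where $\delta_k\in[\delta_{\min},\delta_{\max}]$. We write $\chi_k:=\Delta\ell^v_k(s_k^s)\in[0,v_k]$.

The *predictor step* $s_k^p$ is the unique maximizer of $\Delta q_k^\phi(\cdot\,;\sigma_k)$ over

- the set $\{s:c_k+J_ks\ge0\}$ if $\chi_k=v_k$ (a *hard* predictor);
- all of $\mathbb R^n$ otherwise (an *elastic* predictor).

In both cases $s_k^s$ is feasible for this subproblem, which is equivalent to a convex quadratic program. Its multiplier vector $y_k\ge0$, called $y_k^p$ in [8], satisfies

$$g_k+B_ks_k^p=J_k^Ty_k,\qquad [y_k]_i=\begin{cases}0&\text{if }[c_k+J_ks_k^p]_i>0,\\ \sigma_k&\text{if }[c_k+J_ks_k^p]_i<0.\end{cases} \tag{2.2}$$

For a hard predictor the last case does not arise. For an elastic predictor we also have $\|y_k\|_\infty\le\sigma_k$.

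**Lemma 2.1.** *Both kinds of predictor satisfy*

$$\Delta q_k^\phi(s_k^p;\sigma_k)\ \ge\ \tfrac12(s_k^p)^TB_ks_k^p+(\sigma_k-\|y_k\|_\infty)\,v_k. \tag{2.3}$$

*Proof.* Put $s=s_k^p$ and $w=c_k+J_ks$. By (2.2), $y_k^Tw=-\sigma_k\|[w]^-\|_1$ and

$$-g_k^Ts=s^TB_ks-y_k^T(w-c_k)=s^TB_ks+\sigma_k\|[w]^-\|_1+y_k^Tc_k .$$

Hence the left side of (2.3) equals $\frac12s^TB_ks+\sigma_kv_k+y_k^Tc_k$. Finally, $y_k^Tc_k\ge-\|y_k\|_\infty v_k$. ∎

### 2.2 The search direction and the weighting parameter

The search direction is $s_k:=(1-\tau_k)s_k^s+\tau_ks_k^p$, where $\tau_k$ is the largest number in $[0,1]$ for which $\Delta\ell_k^v(s_k)\ge\eta_v\chi_k$. In particular, $s_k=s_k^p$ for a hard predictor. With $\Delta_k^f:=-g_k^Ts_k$ and $\Delta_k^v:=\Delta\ell_k^v(s_k)$, we have

$$0\le\eta_v\chi_k\le\Delta_k^v\le v_k. \tag{2.4}$$

The weight used in the line search is

$$\sigma_k^+:=\begin{cases}\sigma_k&\text{if }\Delta\ell_k^\phi(s_k;\sigma_k)\ge\eta_\sigma\sigma_k\chi_k,\\[1mm] \max\Big\{\sigma_k+\sigma_{\rm inc},\ \dfrac{-\Delta_k^f}{\Delta_k^v-\eta_\sigma\chi_k}\Big\}&\text{otherwise,}\end{cases} \tag{2.5}$$

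and we set $\Delta_k^\phi:=\Delta_k^f+\sigma_k^+\Delta_k^v$. Given a symmetric matrix $H_k$, the Cauchy steps of [8] enter only through

$$\begin{aligned}
\rho_k^f&:=\min\Big\{\Delta_k^f,\ \max_{0\le t\le1}\big[t\Delta_k^f-\tfrac12t^2s_k^TH_ks_k\big]\Big\},\\
\rho_k^\phi&:=\min\Big\{\Delta_k^\phi,\ \max_{0\le t\le1}\big[\Delta\ell_k^\phi(ts_k;\sigma_k^+)-\tfrac12t^2s_k^TH_ks_k\big]\Big\}.
\end{aligned}$$

The method also tries an *accelerator step* $s_k^a$. Our proof allows this to be any vector.

### 2.3 The filter and the acceptance tests

We regard the filter $\mathcal F_k$ as a set of earlier iteration indices. Let $\alpha_i$ be the step length of iteration $i$, and put $u_i:=v_i-\alpha_i\eta_v\chi_i$. A point $x$ is *acceptable* to a filter if every index $i$ in it satisfies

$$v(x)\le\max\{u_i,\beta v_i\}\quad\text{or}\quad f(x)\le f_i-\gamma\min\{u_i,\beta v_i\}. \tag{2.6}$$

A trial pair $(\alpha,s)$ is judged using the conditions

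$$\phi(x_k+\alpha s;\sigma_k^+)\le\phi(x_k;\sigma_k^+)-\gamma_\phi\alpha\rho_k^\phi, \tag{2.7}$$

$$f(x_k+\alpha s)\le f_k-\gamma_f\alpha\rho_k^f, \tag{2.8}$$

$$\Delta_k^f\ge\gamma_v\Delta_k^v. \tag{2.9}$$

It is

- a *p-pair* if (2.7) holds;
- a *b-pair* if (2.7) holds and $v(x_k+\alpha s)<v_k$;
- an *o-pair* if (2.8) and (2.9) hold and $x_k+\alpha s$ is acceptable to $\mathcal F_k$;
- a *v-pair* if (2.9) fails and $x_k+\alpha s$ is acceptable to $\mathcal F_k\cup\{k\}$, with $\alpha_k=\alpha$.

### 2.4 The algorithm

**Algorithm 1** ([8]). Choose $x_0$ and $\sigma_0>0$, set $\mathcal F_0=\emptyset$, and begin in *filter mode*. For $k=0,1,\dots$, do the following.

1. Compute $s_k^s$. Stop if $\chi_k=0<v_k$.
2. Compute $s_k^p$ and $y_k$. Stop if $v_k=\Delta q_k^\phi(s_k^p;\sigma_k)=0$.
3. Compute $s_k$, $\sigma_k^+$ and $s_k^a$.
4. Try $\alpha=1,\xi,\xi^2,\dots$ until a test succeeds.
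   - In *penalty mode*, test whether $(\alpha,s_k^a)$, and then $(\alpha,s_k)$, is a p-pair.
   - In *filter mode*, test whether $(\alpha,s_k^a)$, and then $(\alpha,s_k)$, is a v-pair or an o-pair. Failing that, test whether $(\alpha,s_k)$ is a b-pair.

   With the successful pair $(\alpha_k,\hat s_k)$, set $x_{k+1}=x_k+\alpha_k\hat s_k$. Call $k$ a p-, v-, o- or b-iterate according to the test that succeeded.
5. Set $\mathcal F_{k+1}=\mathcal F_k\cup\{k\}$ after a v- or b-iterate, and $\mathcal F_{k+1}=\mathcal F_k$ otherwise. The next iteration is in penalty mode if $k$ is a b-iterate, or if $k$ is a p-iterate and $x_{k+1}$ is not acceptable to $\mathcal F_k$. Otherwise it is in filter mode.
6. Set $\sigma_{k+1}=\sigma_k^++\sigma_{\rm inc}$ if
$$\Delta q_k^\phi(s_k;\sigma_k^+)<\eta_\phi\Delta q_k^\phi(s_k^p;\sigma_k^+), \tag{2.10}$$
and $\sigma_{k+1}=\sigma_k^+$ otherwise.

We also study a variant that is not in [8]. In the *safeguarded* algorithm, step 6 adds $\sigma_{\rm inc}$ if either (2.10) holds or

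$$\|y_k\|_\infty>\sigma_k\quad\text{and}\quad\sigma_kv_k\le1. \tag{2.11}$$

All results before Section 4.3 apply to both versions. Step 5 and the definitions of the pairs give an invariant that we use twice: *if iteration $k$ is in filter mode, then $x_k$ is acceptable to $\mathcal F_k$.*

## 3 Well-posedness

One estimate on short steps serves both this section and the next.

**Lemma 3.1.** *Let $\epsilon>0$, and let $\mathcal K$ be a set of iterations on which $x_k$, $s_k$, $H_k$ and $\sigma_k^+$ are bounded. There are $\bar\alpha,\rho>0$ such that, for all $k\in\mathcal K$ and $\alpha\in(0,\bar\alpha]$:*

*(a) if $\Delta_k^\phi\ge\epsilon$, then $\rho_k^\phi\ge\rho$ and $(\alpha,s_k)$ satisfies (2.7);*

*(b) if $\Delta_k^f\ge\epsilon$, then $\rho_k^f\ge\rho$ and $(\alpha,s_k)$ satisfies (2.8);*

*(c) if $\Delta_k^v\ge\epsilon$, then $v(x_k+\alpha s_k)<v_k$.*

*Proof.* The derivatives $g$ and $J$ are uniformly continuous on bounded sets, and $w\mapsto\|[w]^-\|_1$ is convex and Lipschitz. Hence, as $\alpha\downarrow0$ and uniformly in $k\in\mathcal K$,

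$$f(x_k+\alpha s_k)\le f_k-\alpha\Delta_k^f+o(\alpha),\qquad v(x_k+\alpha s_k)\le v_k-\alpha\Delta_k^v+o(\alpha).$$

Since $\rho_k^\phi\le\Delta_k^\phi$, $\rho_k^f\le\Delta_k^f$ and $\gamma_\phi,\gamma_f<1$, the three claims about $\alpha$ follow.

Now let $M>0$ bound $|s_k^TH_ks_k|$ on $\mathcal K$, and take $t=\min\{1,\epsilon/M\}$. Concavity gives $\Delta\ell_k^\phi(ts_k;\sigma_k^+)\ge t\Delta_k^\phi$. So in both (a) and (b), the inner maximum in the definition of $\rho_k^\phi$ or $\rho_k^f$ is at least $t\epsilon-\frac12t^2M\ge\frac12t\epsilon$. We may take $\rho=\frac12t\epsilon$. ∎

**Theorem 3.2.** *If Algorithm 1 stops, it does so at an infeasible stationary point or a KKT point. If it does not stop in iteration $k$, then $\sigma_k^+$ is well defined,*

$$\Delta_k^\phi\ge\eta_\sigma\sigma_k^+\chi_k,\qquad\Delta_k^\phi>0, \tag{3.1}$$

*and the line search terminates. Every index $i$ that enters the filter has $v_i>0$.*

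*Proof.* A stop in step 1 gives an infeasible stationary point by definition. At a stop in step 2, $s=0$ is feasible and optimal for the predictor problem. Then $s_k^p=0$, and (2.2) gives $F_{\rm KKT}(x_k,y_k)=0$.

Suppose there is no stop. If $v_k>0$, then $\chi_k>0$, so the denominator in (2.5) is at least $(\eta_v-\eta_\sigma)\chi_k>0$. Either branch of (2.5) then gives (3.1). If $v_k=0$, the predictor is hard, $s_k=s_k^p$, and $s=0$ is feasible for the predictor problem. Thus $\Delta\ell_k^\phi(s_k;\sigma_k)\ge\Delta q_k^\phi(s_k^p;\sigma_k)>0=\chi_k$, so $\sigma_k^+=\sigma_k$ and (3.1) again holds.

A b-iterate $i$ has $v_i>v_{i+1}\ge0$. At a v-iterate $i$, (2.4) and the failure of (2.9) give

$$0<\Delta_i^\phi<(\gamma_v+\sigma_i^+)\,v_i. \tag{3.2}$$

This proves the last claim.

For the line search, apply Lemma 3.1 with $\mathcal K=\{k\}$ and let $\alpha$ be small. Then $(\alpha,s_k)$ is a p-pair. If $v_k>0$, then $\Delta_k^v>0$ and it is also a b-pair. If $v_k=0$, then $\Delta_k^v=0$ and $\Delta_k^f=\Delta_k^\phi>0$, so (2.8) and (2.9) hold. By continuity, $v(x_k+\alpha s_k)\le\beta v_i$ for all $i\in\mathcal F_k$, so $(\alpha,s_k)$ is an o-pair. The search therefore terminates in either mode. ∎

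## 4 Global convergence

The following assumption, with the differentiability required in Section 1, is implied by the hypotheses of [8].

**Assumption 4.1.** *The sequences $\{x_k\}$, $\{B_k\}$ and $\{H_k\}$ are bounded, and there is $\lambda>0$ such that $s^TB_ks\ge\lambda\|s\|^2$ for all $s$ and $k$.*

We state the main result first.

**Theorem 4.1.** *Under Assumption 4.1, one of the following occurs for Algorithm 1, with or without the safeguard.*

*(i) The algorithm stops at a KKT point or an infeasible stationary point.*

*(ii) There are infinitely many iterations, and $\sigma_k$ is eventually constant. Some subsequence $\{x_k\}_{k\in\mathcal K}$ converges to a point $x_*$ such that either*

- *$x_*$ is an infeasible stationary point, or*
- *$x_*$ is feasible and $F_{\rm KKT}(x_k,y_k)\to0$ along $\mathcal K$.*

*In the latter case, $x_*$ is a KKT point whenever $\{y_k\}_{k\in\mathcal K}$ has a bounded subsequence. This is so if the MFCQ holds at $x_*$, and it is always so for the safeguarded algorithm.*

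*(iii) There are infinitely many iterations, and $\sigma_k\to\infty$. Some limit point of $\{x_k\}$ is an infeasible stationary point or a feasible point at which the MFCQ fails.*

For the safeguarded algorithm, this contains the full statement of [8, Theorem 4.1].

*Proof.* Theorem 3.2 shows that either (i) holds or there are infinitely many iterations. The weight never decreases, and each increase is at least $\sigma_{\rm inc}$. It is therefore eventually constant or divergent, and Theorems 4.4 and 4.5 below give (ii) and (iii), respectively. ∎

From now on, Assumption 4.1 holds and there are infinitely many iterations.

**Lemma 4.2.** *(a) There is a constant $C$ such that, for all $k$,*

$$\sigma_k\chi_k-C\ \le\ \Delta q_k^\phi(s_k^p;\sigma_k)\ \le\ \sigma_k\Delta\ell_k^v(s_k^p)+C-\tfrac14\lambda\|s_k^p\|^2. \tag{4.1}$$

*(b) If $x_k\to x_*$ and $\chi_k\to0$ along a subsequence, then $x_*$ is feasible or an infeasible stationary point.*

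*(c) If $x_k\to x_*$ along a subsequence, and $x_*$ is feasible and satisfies the MFCQ, then $y_k$ is bounded along that subsequence.*

*Proof.* (a) The first inequality holds because $s_k^s$ is bounded and feasible for the predictor problem. The second follows from $-g_k^Ts\le\|g_k\|^2/\lambda+\frac14\lambda\|s\|^2$.

(b) If $\|s\|_\infty\le\delta_{\min}$, then $\Delta\ell_k^v(s)\le\chi_k$. Passing to the limit gives $v(x_*)\le\|[c(x_*)+J(x_*)s]^-\|_1$.

(c) There are $d$ and $\zeta>0$ such that every component of $c_k+J_kd$ is at least $\zeta$ for large $k$ in the subsequence. By (2.2), $y_k^T(c_k+J_ks_k^p)\le0$, and so

$$\zeta\|y_k\|_1\le y_k^T(c_k+J_kd)\le(g_k+B_ks_k^p)^T(d-s_k^p)\le g_k^Td+\frac{\|B_kd-g_k\|^2}{4\lambda}.$$

The right side is bounded. ∎

### 4.1 Analysis for a bounded weighting parameter

Suppose that $\sigma_k=\sigma_k^+=\sigma$ for all large $k$. By (4.1) and $\Delta\ell_k^v(s_k^p)\le v_k$, the steps $s_k^p$ are bounded, and hence so are the $s_k$. Lemma 3.1 therefore applies to the set of all iterations.

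If some limit point is an infeasible stationary point, outcome (ii) holds. Otherwise, Lemma 4.2(b) and compactness show that

$$\text{along any subsequence,}\quad\chi_k\to0\ \text{ implies }\ v_k\to0. \tag{4.2}$$

The next lemma is the heart of the proof.

**Lemma 4.3.** *If $\sigma_k$ is eventually constant and (4.2) holds, then $\liminf_k\Delta_k^\phi=0$.*

*Proof.* Suppose instead that $\Delta_k^\phi\ge\epsilon>0$ for all large $k$. Put $z_k:=x_k+(\alpha_k/\xi)s_k$. When $\alpha_k<1$, the pair $(\alpha_k/\xi,s_k)$ was tried and rejected.

*Step 1. If $\alpha_k\to0$ along a subsequence, then $v(z_k)\to0$ along it. Moreover, every large $k$ in it is an o-iterate for which $z_k$ is not acceptable to $\mathcal F_k$.*

Consider large $k$ in the subsequence. The rejected pair satisfies (2.7) by Lemma 3.1(a), so the iteration is in filter mode and $v(z_k)\ge v_k$. Lemma 3.1(c), applied with arbitrarily small thresholds, now forces $\Delta_k^v\to0$. By (2.4) and (4.2), $v_k\to0$. Since $z_k-x_k\to0$, also $v(z_k)\to0$. Furthermore,

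$$\Delta_k^f=\Delta_k^\phi-\sigma\Delta_k^v\ge\epsilon/2\ge\gamma_v\Delta_k^v.$$

Thus (2.9) holds, and $k$ is not a v-iterate. By Lemma 3.1(b), both $(\alpha_k/\xi,s_k)$ and $(\alpha_k,s_k)$ satisfy (2.8). The former is not an o-pair, so $z_k$ is not acceptable to $\mathcal F_k$.

If $k$ were a b-iterate, then $x_k+\alpha_ks_k$ would have smaller values of both $v$ and $f$ than the acceptable point $x_k$. It would then be acceptable too, making $(\alpha_k,s_k)$ an o-pair, and that test comes first. So $k$ is an o-iterate.

*Step 2. Let $\mathcal A$ be the set of v- and b-iterates. Then $\alpha_k\ge a>0$ on $\mathcal A$ for some $a$, and $v_k\to0$ along $\mathcal A$ if $\mathcal A$ is infinite. There are finitely many v-iterates.*

The bound on $\alpha_k$ follows from Step 1. Fix $\theta>0$, and let $i<k$ be members of $\mathcal A$ with $\chi_i,\chi_k\ge\theta$. The point $x_k$ is acceptable to $\mathcal F_k$, which contains $i$. Since $v_i\ge\chi_i\ge\theta$, condition (2.6) gives

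$$v_k\le v_i-\min\{a\eta_v,\,1-\beta\}\,\theta\quad\text{or}\quad f_k\le f_i-\gamma\min\{1-\eta_v,\,\beta\}\,\theta.$$

The points $(v_k,f_k)$ with $k\in\mathcal A$ and $\chi_k\ge\theta$ are thus uniformly separated. They are also bounded, so there are finitely many such $k$. If $\mathcal A$ is infinite, it follows that $\chi_k\to0$ along $\mathcal A$, and then $v_k\to0$ by (4.2). Finally, (3.2) shows that a large v-iterate would have $v_k>\epsilon/(\gamma_v+\sigma)$.

*Step 3. The whole sequence $\alpha_k$ tends to zero.*

Define the potential

$$\Psi_k:=\begin{cases}f_k&\text{if iteration $k$ is in filter mode,}\\ f_k+\sigma v_k&\text{if iteration $k$ is in penalty mode.}\end{cases}$$

At a large o-iterate, (2.9) gives $\epsilon\le\Delta_k^\phi\le(1+\sigma/\gamma_v)\Delta_k^f$. By Lemma 3.1 there is therefore $\kappa>0$ such that, for large $k$, we have $\gamma_\phi\rho_k^\phi\ge\kappa$ at every iterate and $\gamma_f\rho_k^f\ge\kappa$ at every o-iterate. Using (2.7), (2.8) and $\Psi_{k+1}\le\phi(x_{k+1};\sigma)$, we obtain

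$$\Psi_k-\Psi_{k+1}\ \ge\ \begin{cases}\kappa\alpha_k&\text{at an o- or p-iterate,}\\ \kappa\alpha_k-\sigma v_k&\text{at a b-iterate.}\end{cases}$$

By Step 2, a large $k$ is never a v-iterate, and if it is a b-iterate then $\sigma v_k\le\frac12\kappa a\le\frac12\kappa\alpha_k$. Hence

$$\Psi_k-\Psi_{k+1}\ge\tfrac12\kappa\alpha_k\quad\text{for all large }k.$$

As $\Psi_k$ is bounded, $\sum_k\alpha_k<\infty$.

*Conclusion.* Step 1 now applies to the whole sequence. All large $k$ are o-iterates, so the filter is eventually a fixed finite set $\mathcal F$. The points $z_k$ are eventually not acceptable to $\mathcal F$, although $v(z_k)\to0$. But $v_i>0$ for each $i\in\mathcal F$, so eventually $v(z_k)\le\beta v_i$ for all $i\in\mathcal F$. This makes $z_k$ acceptable, a contradiction. ∎

**Theorem 4.4.** *If $\sigma_k$ is eventually constant, then outcome (ii) of Theorem 4.1 holds.*

*Proof.* We may assume (4.2). By Lemma 4.3, there is a subsequence $\mathcal K$ along which $\Delta_k^\phi\to0$ and $x_k\to x_*$. By (3.1) and (4.2), $x_*$ is feasible. For large $k$ the test (2.10) fails, that is,

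$$\eta_\phi\Delta q_k^\phi(s_k^p;\sigma)\ \le\ \Delta q_k^\phi(s_k;\sigma)\ =\ \Delta_k^\phi-\tfrac12s_k^TB_ks_k. \tag{4.3}$$

For a hard predictor, $s_k=s_k^p$. Since $\eta_\phi<1$, (4.3) then forces $\Delta q_k^\phi(s_k;\sigma)\ge0$, and so $\frac12\lambda\|s_k^p\|^2\le\Delta_k^\phi$. For an elastic predictor, $\|y_k\|_\infty\le\sigma$, so (2.3) and (4.3) give $\frac12\lambda\|s_k^p\|^2\le\Delta_k^\phi/\eta_\phi$. Thus $s_k^p\to0$ along $\mathcal K$.

We now use (2.2) along $\mathcal K$. First, $g_k-J_k^Ty_k=-B_ks_k^p\to0$. Next, if $c_i(x_*)>0$, then eventually $[y_k]_i=0$ and $c_i(x_k)>0$. If $c_i(x_*)=0$, then $|\min\{c_i(x_k),[y_k]_i\}|\le|c_i(x_k)|\to0$. Hence $F_{\rm KKT}(x_k,y_k)\to0$.

If $y_*$ is a limit point of $\{y_k\}_{k\in\mathcal K}$, then $F_{\rm KKT}(x_*,y_*)=0$ by continuity. Under the MFCQ such a limit point exists by Lemma 4.2(c). For the safeguarded algorithm, (2.11) fails and $\sigma v_k\le1$ for all large $k\in\mathcal K$. So $\|y_k\|_\infty\le\sigma$ for these $k$, and again $y_*$ exists. ∎

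### 4.2 Analysis for an unbounded weighting parameter

**Theorem 4.5.** *Suppose that $\sigma_k\to\infty$, and let $x_k\to x_*$ along a subsequence $\mathcal K$ of iterations with $\sigma_{k+1}>\sigma_k$. Then $x_*$ is an infeasible stationary point or a feasible point at which the MFCQ fails.*

Such a subsequence exists because $\{x_k\}$ is bounded, so this proves outcome (iii).

*Proof.* Suppose that $x_*$ is neither. We claim that, for large $k\in\mathcal K$, the test (2.11) fails and

$$\Delta\ell_k^v(s_k^p)\ge\eta_v\chi_k,\qquad\Delta q_k^\phi(s_k^p;\sigma_k)\ge\eta_\sigma\sigma_k\chi_k. \tag{4.4}$$

If $x_*$ is infeasible, Lemma 4.2(b) shows that $\chi_k$ is bounded away from zero for large $k\in\mathcal K$. Thus $\sigma_kv_k\ge\sigma_k\chi_k\to\infty$, and (2.11) fails. Dividing (4.1) by $\sigma_k\chi_k$ gives both parts of (4.4).

If $x_*$ is feasible, the MFCQ holds there. By Lemma 4.2(c), $\|y_k\|_\infty\le(1-\eta_\sigma)\sigma_k$ for large $k\in\mathcal K$, so (2.11) fails. By (2.2), no component of $c_k+J_ks_k^p$ is negative, and therefore $\Delta\ell_k^v(s_k^p)=v_k\ge\chi_k$. The second part of (4.4) follows from (2.3). This proves the claim.

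The first part of (4.4) gives $s_k=s_k^p$. The second part and $\Delta\ell_k^\phi\ge\Delta q_k^\phi$ then give $\sigma_k^+=\sigma_k$ in (2.5). Since $s_k=s_k^p$ and $\Delta q_k^\phi(s_k^p;\sigma_k)\ge0$, the test (2.10) fails as well. Hence $\sigma_{k+1}=\sigma_k$, contrary to the choice of $\mathcal K$. ∎

### 4.3 A counterexample to the original statement

Consider the problem

$$\underset{x\in\mathbb R}{\text{minimize}}\ x\quad\text{subject to}\quad x^3\ge0.$$

It has no KKT point: complementarity forces $y=0$ when $x>0$, and $J(0)=0$, while $g\equiv1$. It has no infeasible stationary point either, because $J(x)\ne0$ for $x<0$.

Run Algorithm 1 without the safeguard, with $x_0=1$, $B_k=1$, $H_k=0$ and any admissible constants. Suppose that iteration $k$ is in filter mode with $\mathcal F_k=\emptyset$ and $0<x_k\le1$. Then $\chi_k=v_k=0$, so the predictor is hard. It minimizes $s+\frac12s^2$ subject to $s\ge-x_k/3$, which gives

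$$s_k=s_k^p=-\frac{x_k}3,\qquad y_k=\frac{1-x_k/3}{3x_k^2},\qquad\Delta q_k^\phi(s_k^p;\sigma_k)=\frac{x_k}3-\frac{x_k^2}{18}>0.$$

The algorithm does not stop, and neither (2.5) nor (2.10) raises the weight.

The accelerator subproblem [8, (2.24)] imposes $J_ks=0$ for the active linearized constraint, so $s_k^a=0$. We have $\Delta_k^v=0$ and $\rho_k^f=\Delta_k^f=x_k/3$. Thus (2.9) holds, the pair $(1,s_k^a)$ is rejected, and $(1,s_k)$ is an o-pair. Taking $s_k^p+s_k^a$ as the accelerated trial step would give the same new point. By induction,

$$x_k=(2/3)^k\quad\text{and}\quad\sigma_k=\sigma_0\quad\text{for all }k.$$

All the assumptions of [8, Theorem 4.1] hold, but none of its three outcomes occurs.

The error lies in the proofs of [8, Theorems 4.14 and 4.17]. They conclude that $x_*$ is a KKT point from $\Delta q_k^\phi(s_k^p;\sigma)\to0$, which presumes that the optimal value of the hard predictor problem passes to the limit. Here those values tend to $0$. At $x_*=0$, however, the linearized constraint is vacuous and the optimal value is $\frac12$.

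In agreement with Theorem 4.1(ii), the example has $F_{\rm KKT}(x_k,y_k)\to0$ and $y_k\to\infty$. With the safeguard, the iterates are the same but $\sigma_k\to\infty$, which is outcome (iii).

## 5 Conclusions

Under Assumption 4.1, the convergence of the Gould–Loh–Robinson method rests on three observations. While the predicted decrease stays away from zero, short steps occur only at o-iterates. The potential $\Psi_k$ then makes the step lengths summable, which contradicts the finiteness of the filter. Finally, a large weight is not increased near a nonstationary infeasible point or a feasible MFCQ point.

For the algorithm as printed, a bounded weight yields an infeasible stationary point or an approximate KKT point in the sense of [1], and the counterexample shows that "approximate" cannot be dropped. The weakest constraint qualification under which approximate KKT points are KKT points is identified in [2]. With the test (2.11), the original three outcomes hold without any constraint qualification. We have not studied the effect of this test on practical performance.
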